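# Universal Private Mean Estimation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Yi gave a pure differentially private mean estimator that needs no prior bounds on the distribution. It applies to continuous distributions on the line. Its error carries a $\log\log$ factor that grows with the sample size and with the sharpness of the density's peaks. We give an estimator for every distribution on $\mathbb R^d$ with finite covariance. Its guarantee implies theirs when $d=1$, does not depend on peaks, and has the optimal dependence on $d$, which they left open.

We also determine the cost of not knowing the scale. It is a term added to $d+\log(1/\beta)$, where $\beta$ is the failure probability, and up to constants the attainable terms are exactly those satisfying Kraft's inequality. A polynomial-time variant attains the optimal finite-variance rate. On spherical Gaussians the same variant has privacy error $\tilde O(\sigma d/(\varepsilon n))$.

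## 1 Introduction

Let $\mathcal P$ be a distribution on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. For $X\sim\mathcal P$ and real $k\ge1$, write
$$\sigma_k=\sup_{\|v\|=1}\big(\mathsf E|\langle v,X-\mu\rangle|^k\big)^{1/k},\qquad \sigma=\sigma_2 .$$
Let $\mathrm{IQR}$ be the supremum, over unit $v$, of the interquartile range of $\langle v,X\rangle$. Given $D=(X_1,\dots,X_n)\sim\mathcal P^n$, we want to estimate $\mu$ in Euclidean norm with failure probability $\beta\le1/3$. Without privacy, the benchmark is the *sampling error* [LM21]
$$\mathcal E=\sqrt{\big(\operatorname{tr}\Sigma+\sigma^2\log(1/\beta)\big)/n}.$$

A mechanism $\mathcal M$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all events $E$ and all $D,D'$ differing in one record. We take $\varepsilon\le1$. Most $\varepsilon$-DP mean estimators use some of the following assumptions:

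- **A1.** a known bound on $\|\mu\|$;
- **A2.** a known bound $\bar\sigma_k$ on $\sigma_k$, for a known $k$;
- **A3.** a known distribution family.

Dong and Yi [DY23] call an estimator *universal* if it uses none of them. They constructed one for $d=1$ and asked for an extension with the optimal dependence on $d$. Table 1 compares the closest results with ours.

| | dimension | assumptions | privacy error | polynomial time |
|---|---|---|---|---|
| [KSU20] | any | A1, A2 | $\tilde O(\bar\sigma_k(d/\varepsilon n)^{1-1/k})$ | for $d=1$ |
| [HKM22] | any | A1, A2 | $\tilde O(\bar\sigma_2\sqrt{d/\varepsilon n})$ | yes |
| [HKMN23] | any | A1, A2, A3 | $\tilde O(\sigma d/\varepsilon n)$ | yes |
| [DKSS23] | 1 | bounded domain | $\tilde O(\sigma_k(1/\varepsilon n)^{1-1/k})$ | yes |
| [DY23] | 1 | continuity | $O\big(\sigma_k(1/\varepsilon n)^{1-1/k}\log\log\frac{\sigma_k(\varepsilon n)^{1/k}}{\varphi}\big)$ | yes |
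| Theorem 4.3 | any | none | $O(\sigma_k((d+\Lambda)/\varepsilon n)^{1-1/k})$ | for $d=1$ |
| Theorem 5.2 | any | none | $O(\sigma\sqrt{(d+\Lambda)/\varepsilon n})$, and $\tilde O(\sigma d/\varepsilon n)$ on spherical Gaussians | yes |

*Table 1. Pure-DP estimators, for constant $\beta$ and a constant integer $k$. Here $\varphi$ is the least width of an interval of mass $1/16$, and $\Lambda$ is the doubly logarithmic term in (2).*

### 1.1 Our Results and Comparison to Prior Work

Our estimator first locates the bulk of the data. It then selects a clipping radius and releases a point that agrees with the clipped means of all one-dimensional projections. Throughout,
$$L_0=d+\log(1/\beta),\qquad \eta=\frac{L_0}{\varepsilon n},\qquad \operatorname{ll}(x)=\log(2+|\log x|).$$
All hidden constants are absolute.

#### 1.1.1 Statistical Mean Estimation

Call $s>0$ *admissible* if $s\ge\sigma_1$ and, for a sufficiently large constant $C$,
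$$n\ge\frac C\varepsilon\Big(d\log\big(2+\|\mu\|/s\big)+\operatorname{ll}(s)+\log\frac1\beta\Big).\tag{1}$$
One may think of $s=\sigma$. The algorithm is not told $s$. Clipping at radius $\xi$ causes a bias of at most
$$T(\xi)=\sup_{\|v\|=1}\mathsf E\big(|\langle v,X-\mu\rangle|-\xi\big)_+ .$$
A *price function* is a sequence $\ell_j\in[0,\infty]$, $j\in\mathbb Z$, satisfying Kraft's inequality $0<\sum_je^{-\ell_j}\le1$. We write $\ell(\xi)=\ell_{\lceil\log_2\xi\rceil}$.

**Theorem 1.1** (Theorem 4.2, informal). *For every price function there is an $\varepsilon$-DP mechanism such that, for every $\mathcal P$ and every admissible $s$, with probability at least $1-\beta$,*
$$\|\tilde\mu-\mu\|=O\Big(\mathcal E+\inf_{s\le\xi\le ns}\Big(T(\xi)+\xi\cdot\frac{d+\log(1/\beta)+\ell(\xi)}{\varepsilon n}\Big)\Big).$$

Our default price function, which also uses a privately estimated scale, gives $\ell(\xi)=O(\Lambda(\xi))$, where
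$$\Lambda(\xi)=\min\{\operatorname{ll}(\xi),\ \operatorname{ll}(\xi/\mathrm{IQR})\}.\tag{2}$$
The second entry is $\infty$ if $\mathrm{IQR}=0$.

Both the error and the sample size in [DY23] diverge as $\varphi\to0$. Ours do not involve $\varphi$, and atoms are allowed. The formal version of Theorem 1.1 also lets the two tails cancel, and Section 4.3 derives the main theorem of [DY23] from it. The next three bounds all hold for the same default estimator.

**Heavy-tailed distributions.**

**Theorem 1.2** (Theorem 4.3, informal). *For every integer $k\ge2$ with $\sigma_k$ admissible, the error is*
$$O\Big(\mathcal E+\sigma_k\Big(\frac{d+\log(k/\beta)+\Lambda(\sigma_k)}{\varepsilon n}\Big)^{1-1/k}\Big).$$
*For real $k\ge2$, the same holds with $\log\log(\varepsilon n)$ in place of $\log k$.*

Take a fixed integer $k$, and suppose that $\sigma_k=O(\mathrm{IQR})$ or $\sigma_k=\Theta(1)$. Then the $\log\log$ factor of [DY23] disappears. The privacy error is then within a constant of the best possible under A1 and A2. In general, the $\log\log$ term is added to $d$ and raised to the power $1-1/k$. Also, the stated bound of [DY23] can grow like $\beta^{-1/k}$, whereas ours is logarithmic in $1/\beta$.

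**Gaussian distributions.** For any covariance, the error is $O(\mathcal E+\sigma\eta\sqrt{\log(1/\eta)})$ (Theorem 4.4). This is the $\tilde O(d/(\varepsilon n))$ privacy term sought in [DY23].

**Arbitrary distributions.** Let $\rho(q)=\min_{\xi\ge0}(T(\xi)+q\xi)$. The privacy error is
$$O\Big(\rho\Big(\frac{L_0+\Lambda(\sigma_1)+\operatorname{ll}(\eta)}{\varepsilon n}\Big)\Big)$$
by Theorem 4.5. For every $\mathcal P$, even a mechanism designed for $\mathcal P$ has error $\Omega(\rho(L_0/(\varepsilon n)))$ on some distribution whose tails are no heavier (Theorem 6.2). The two bounds match once $L_0$ exceeds the doubly logarithmic terms.

#### 1.1.2 Polynomial-Time Estimation

The estimator above runs in $O(n\log^2n)$ time for $d=1$. We do not know how to run it efficiently for large $d$. A semidefinite relaxation gives the following.

**Theorem 1.3** (Theorems 5.2 and 5.3, informal). *There is a polynomial-time universal $\varepsilon$-DP estimator with error $O\big(\sigma\sqrt{(L_0+\Lambda(\sigma))/(\varepsilon n)}\big)$ whenever $\sigma$ is admissible. If moreover $\mathcal P=\mathcal N(\mu,\sigma^2I)$, its error is $O(\mathcal E+\sigma\eta\sqrt{\log(1/\eta)})$.*

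So one algorithm attains the rates of both [HKM22] and [HKMN23] in Table 1, without their prior bounds.

#### 1.1.3 Lower Bounds

**Theorem 1.4** (Theorem 6.3, informal). *Suppose an $\varepsilon$-DP mechanism satisfies the bound of Theorem 1.1, with numerator $L_j\ge L_0$ at $\xi=2^j$. Then $\sum_je^{-O(L_j)}\le1$, where the sum is over the scales at which the bound is nontrivial.*

Thus every guarantee of this form is matched, up to constants, by our estimator with some price function. We also show that $\Lambda$ is necessary in Theorem 1.2, as is $\log\log(\varepsilon n)$ for real $k$, both with exponent $1-1/k$ (Theorem 6.4). Every term of (1) is necessary too (Theorem 6.5).

### 1.2 Other Related Work

Asi et al. [ADH+24] attain local minimax rates for a given model, up to logarithmic factors. Ramsay et al. [RJC22] use priors on unbounded spaces to estimate multivariate medians. Recent pure-DP results on heavy-tailed optimization [Low26] and on sparse and list-decodable means [CSS26] assume known bounds. Under approximate DP, A1 and A2 can be removed by stability arguments [KV18].

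We use several earlier ideas.

- The sparse vector search over dyadic radii and the packing across scales come from [DY23]. Our other packing arguments follow [HT10, BD14, KSU20].
- Truncating each projection is a nonprivate technique [CG17, LM21], and our concentration argument follows [LM21].
- Shrinking a ball around the data appears in [BDKU20], and with private tests in [SAR26]. We add backtracking, as in noisy binary search [FRPU94].
- Our choice of radius follows Lepski's method [Lep90], with Kraft weights as in model selection [BBM99]. See [RS16] for private selection among scales.
- Semidefinite scores for pure-DP mean estimation were introduced in [HKM22]. Gaussian rounding was used for mean estimation in [DL22].

### 1.3 Open Problems

Our efficient estimator does not exploit higher moments of general distributions, and we leave open how far this is possible. We also do not treat the Mahalanobis norm. Our constants are large, and a practical version would need a sharper analysis.

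### 1.4 Organization

Section 2 collects tools. Section 3 analyzes the algorithms on a fixed dataset, and Section 4 applies them to samples. Section 5 treats efficiency. Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural unless marked otherwise. Note that $\operatorname{ll}(xy)\le\operatorname{ll}(x)+\operatorname{ll}(y)$, $L_0>2$, $\eta\ge1/n$, and $\mathcal E\le\sigma\sqrt\eta$. We assume $\eta\le1/e$, which (1) implies. Otherwise the estimators return $0$.

Let $\operatorname{clip}_r(z)=\max\{-r,\min\{z,r\}\}$, $Y=X-\mu$, and $Y_i=X_i-\mu$. Define
$$p(\xi)=\sup_{\|v\|=1}\Pr[|\langle v,Y\rangle|>\xi],\qquad B(\xi)=\sup_{\|v\|=1}|\mathsf E\operatorname{clip}_\xi\langle v,Y\rangle|.$$
Since $\mathsf EY=0$, we have $B(\xi)\le T(\xi)\le\sigma_k^k/\xi^{k-1}$. Put $\operatorname{bias}(\xi)=B(\xi)$ if $p(\xi)\le\eta$, and $\operatorname{bias}(\xi)=T(\xi)$ otherwise.

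Running times count operations on real numbers, including $\exp$, $\log$, rounding and uniform random draws.

### 2.2 Differential Privacy

We use post-processing, adaptive composition and group privacy [DR14]. The *sensitivity* of a function is its largest change when one record is replaced. Suppose $S(y)$ has sensitivity at most $\Delta$ for each $y$. Then sampling with density proportional to $e^{-S(y)/\lambda}$ on a fixed set is $(2\Delta/\lambda)$-DP [MT07].

**Lemma 2.1** ([LL25], building on [AK91, BST14]). *Let $f$ be convex and $1$-Lipschitz on a ball of radius $R\ge1$ in $\mathbb R^d$. Suppose $f$ can be evaluated within $\pm\delta$, where $\delta\le1$. With $\operatorname{poly}(d,R,1/\delta)$ operations and evaluations, one can sample from a law within a factor $e^{\pm3\delta}$ of the law with density proportional to $e^{-f}$.*

### 2.3 The Sparse Vector Technique

SVT takes a budget $\varepsilon'\le1$ and a finite list of queries $Q_j$ of sensitivity $1$. We allow it to use deterministic approximations with $|\hat Q_j-Q_j|\le1$, which have sensitivity at most $3$. It draws independent $\nu\sim\mathrm{Lap}(6/\varepsilon')$ and $\nu_j\sim\mathrm{Lap}(12/\varepsilon')$. It *accepts* the first $j$ with $\hat Q_j+\nu_j-\nu\ge0$, if there is one, and *rejects* the earlier ones. This is $\varepsilon'$-DP [DR14].

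**Lemma 2.2.** *Let $\zeta\ge1$ and $\sum_je^{-\ell_j}\le1$. With probability at least $1-2e^{-\zeta}$, for every $j$ the error $|\hat Q_j+\nu_j-\nu-Q_j|$ is at most $19(\zeta+\ell_j)/\varepsilon'$.*

*Proof.* We have $\Pr[|\nu|>6\zeta/\varepsilon']=e^{-\zeta}$ and $\Pr[|\nu_j|>12(\zeta+\ell_j)/\varepsilon']=e^{-\zeta-\ell_j}$. Take a union bound. ∎

### 2.4 Inequalities

**Lemma 2.3** (see [BLM13, Chapters 11–13]). *Let $\zeta\ge1$. Each of the following holds with probability at least $1-e^{-\zeta}$.*

*(a) The empirical and true masses of every halfspace differ by $O(\sqrt{(d+\zeta)/n})$.*

*(b) For a fixed $G$-Lipschitz $f$ with $f(0)=0$ and $|f|\le F$,*
$$\sup_{\|v\|\le1}\Big|\frac1n\sum_if(\langle v,Y_i\rangle)-\mathsf Ef(\langle v,Y\rangle)\Big|=O\Big(G\sqrt{\frac{\operatorname{tr}\Sigma+\sigma^2\zeta}n}+\frac{F\zeta}n\Big).$$

Part (a) is the VC inequality. In (b), symmetrization and contraction bound the expected supremum by $4G\sqrt{\operatorname{tr}\Sigma/n}$. Talagrand's inequality then applies with variance bound $G^2\sigma^2$.

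**Lemma 2.4** ([DS01]). *Let $G$ be an $m\times d$ matrix of independent standard Gaussians. With probability at least $1-2e^{-\zeta}$, every unit $v$ satisfies $\big|\|Gv\|-\sqrt m\big|\le\sqrt d+\sqrt{2\zeta}$.*

## 3 Problems in the Empirical Setting

In this section $D$ is any dataset, and $\mu$ is any reference point, unknown to the algorithms.

### 3.1 Directional Clipping

We examine the data through *probes* $u$. Each probe has a vector $v$, a seminorm $|\cdot|_u$ and a clipping function $\psi_u$. There are two systems of probes, each with a counting function $g$.

- **Exact probes.** Here $u=v$ is a unit vector, and
$$|x|_u=|\langle v,x\rangle|,\qquad\psi_u(x)=\operatorname{clip}_1\langle v,x\rangle,\qquad g(z)=\mathbb I(z>1).$$
- **Relaxed probes.** Here $u=(v,V)$ with $V\succeq vv^\top$ and $\operatorname{tr}V\le1$, and
$$|x|_u=\sqrt{x^\top Vx},\qquad\psi_u(x)=\max\{-1,\langle v,x\rangle-|x|_u^2\},\qquad g(z)=\min\{1,z^2\}.$$

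In both systems $g$ is nondecreasing on $[0,\infty)$, $g(z)\le z^2$, and
$$|\langle v,x\rangle|\le|x|_u\le\|x\|,\qquad|\psi_u|\le1,\qquad|\psi_u(x)-\operatorname{clip}_1\langle v,x\rangle|\le2g(|x|_u).\tag{3}$$
For relaxed probes, the last difference is at most $|x|_u^2$ if $|x|_u\le1$, and at most $2$ otherwise. Everything in this section holds for either system.

For a center $c$ and a radius $r>0$, define
$$\operatorname{Out}(c,r)=\sup_u\sum_ig(|X_i-c|_u/r),$$
$$S_{c,r}(y)=\sup_u\Big(\langle v,y-c\rangle-\frac rn\sum_i\psi_u\Big(\frac{X_i-c}r\Big)\Big),$$
$$\operatorname{Dev}(c,r)=\sup_u\Big|\frac1n\sum_i\big(\langle v,c-\mu\rangle+\operatorname{clip}_r\langle v,X_i-c\rangle\big)\Big|.$$
The first counts outliers and the second scores a candidate output $y$. The third is used only in the analysis.

**Lemma 3.1.**

*(a) $\operatorname{Out}(c,r)$ has sensitivity $1$ and is nonincreasing in $r$. It is at least $|\{i:|\langle v,X_i-c\rangle|>r\}|$ whenever $\|v\|\le1$.*

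*(b) $\operatorname{Out}(c,r)\le\operatorname{Out}(\mu,r/2)+4n\|c-\mu\|^2/r^2$.*

*(c) $S_{c,r}$ is convex and $1$-Lipschitz, and has sensitivity $2r/n$. For all $y$,*
$$\big|S_{c,r}(y)-\|y-c\|\big|\le r,\qquad\big|S_{c,r}(y)-\|y-\mu\|\big|\le\operatorname{Dev}(c,r)+\frac{2r}n\operatorname{Out}(c,r).$$

*Proof.* Part (a) holds because $g$ is nondecreasing, $0\le g\le1$, and $g(z)=1$ for $z>1$. For (b), use $|X_i-c|_u\le2\max\{|X_i-\mu|_u,\|c-\mu\|\}$ and $g(z)\le z^2$.

For (c), $S_{c,r}$ is a supremum of affine functions whose gradients $v$ have norm at most $1$. By (3), replacing a record changes each of them by at most $2r/n$. Also by (3), each is within $r$ of $\langle v,y-c\rangle$ and within $\operatorname{Dev}+2r\operatorname{Out}/n$ of $\langle v,y-\mu\rangle$. Finally, $\sup_u\langle v,x\rangle=\|x\|$. ∎

> **Algorithm 1: `Recenter`$(D,c,r,\varepsilon')$.**
> 1. Set $\lambda=8r/(\varepsilon'n)$. Let $\mathcal B$ be the ball of radius $4r+2\lambda(d+1)$ about $c$.
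> 2. Return $y\in\mathcal B$ with density proportional to $e^{-S_{c,r}(y)/\lambda}$. Any law within a factor $e^{\pm\varepsilon'/4}$ of this one may be used.

The exact law is $(\varepsilon'/2)$-DP, so `Recenter` is $\varepsilon'$-DP.

**Lemma 3.2.** *Suppose $|S_{c,r}(y)-\|y-\mu\|-S_0|\le b$ for some $S_0$ and all $y\in\mathbb R^d$. With probability at least $1-3e^{-\zeta}$, `Recenter` returns $y$ with*
$$\|y-\mu\|\le4b+\frac{16r(d+\zeta)}{\varepsilon'n}.$$

*Proof.* First consider the same density on all of $\mathbb R^d$. Under it,
$$\mathsf Ee^{\|y-\mu\|/(2\lambda)}\le e^{2b/\lambda}\,\frac{\int e^{-\|x\|/(2\lambda)}\,dx}{\int e^{-\|x\|/\lambda}\,dx}=2^de^{2b/\lambda}.$$
By Markov's inequality, $\|y-\mu\|>4b+2\lambda(d+\zeta)$ has probability at most $e^{-\zeta}$.

By Lemma 3.1(c), the same calculation applies with $(c,r,1)$ in place of $(\mu,b,\zeta)$. So $\mathcal B$ has mass at least $1/2$. Conditioning on $\mathcal B$ and approximating the law multiply the failure probability by at most $2e^{1/4}<3$. ∎

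### 3.2 Estimate Location

To find the bulk of the data, we start from a large ball and repeatedly recenter it and halve its radius. Each round gets a budget of only $O(d/n)$, so some rounds will fail. Making every round reliable would introduce products of the terms in (1). Instead, we keep the balls on a stack and backtrack when a ball appears to have lost the data.

Fix $\theta=2^{-20}$, $\kappa=\theta/4000$, $J=\lceil e^{\kappa\varepsilon n}\rceil$ and $H=\lceil\kappa\varepsilon n/d\rceil$.

> **Algorithm 2: `Locate`$(D)$.**
> 1. Run SVT with budget $\varepsilon/8$ on $3\theta n-\operatorname{Out}(0,2^j)$ for $j=-J,\dots,J$. Let $R=2^j$ for the accepted $j$, or $R=1$ if there is none. Start a stack with the root $(0,R)$.
> 2. Repeat $H$ times, with $(c,r)$ the top of the stack:
>    - If $(c,r)$ is not the root, run SVT with budget $\varepsilon/(8H)$ on the single query $\operatorname{Out}(c,r)-3\theta n$. Pop $(c,r)$ if the query is accepted.
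>    - If nothing was popped, push $(\texttt{Recenter}(D,c,r,\varepsilon/(8H)),\ r/2)$.
> 3. List all pairs that were ever on the stack, by increasing radius. Run SVT with budget $\varepsilon/8$ on $5\theta n-\operatorname{Out}(c,r)$. Return the accepted pair, or the root if there is none.

By composition, `Locate` is $(\varepsilon/2)$-DP. The radius it returns is a power of two.

**Theorem 3.3.** *Suppose $\operatorname{Out}(\mu,t)\le\theta n$ and (1) holds with $s=t$. With probability at least $1-\beta/4$, `Locate` returns $(c,\tilde s)$ with*
$$\operatorname{Out}(c,\tilde s)\le6\theta n,\qquad\tilde s\le t/\theta,\qquad\|c-\mu\|\le2t/\theta.$$

*Proof.* Call a pair *good* if $\operatorname{Out}(c,r)\le2\theta n$, and *plausible* if $\operatorname{Out}(c,r)\le4\theta n$. We first note that
$$\operatorname{Out}(c,r)\le6\theta n\quad\Longrightarrow\quad\|c-\mu\|\le r+t.\tag{4}$$
Indeed, let $v$ be a unit vector along $c-\mu$. By Lemma 3.1(a), some $i$ has both $|\langle v,X_i-c\rangle|\le r$ and $|\langle v,X_i-\mu\rangle|\le t$.

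By (1), $\kappa\varepsilon n\ge d$, so $H\le2\kappa\varepsilon n/d$. Steps 1 and 3 each have at most $e^{3\kappa\varepsilon n}$ queries. Apply Lemma 2.2 with $\zeta=\kappa\varepsilon n$ and $\ell_j=3\kappa\varepsilon n$. Except with probability $4e^{-\kappa\varepsilon n}$, all errors in these two steps are at most $608\kappa n<\theta n$. Assume this from now on.

*The root.* Let $j$ be least with $2^j\ge2\max\{t,\|\mu\|/\sqrt\theta\}$. The pair $(0,2^j)$ is good by Lemma 3.1(b). Condition (1) gives
$$|j|\le|\log_2t|+\log_2(2+\|\mu\|/t)+12\le J.$$
So step 1 accepts no later than $j$. Hence the root is plausible, and $\theta R/t\le2+\|\mu\|/t$.

*One round.* Let $(c,r)$ be plausible with $r>t/\theta$. For any probe, all but $5\theta n$ summands in $\operatorname{Dev}(c,r)$ equal $\langle v,X_i-\mu\rangle$ and lie in $[-t,t]$. By (4), the others have magnitude at most $3r$. Therefore
$$\operatorname{Dev}(c,r)+2r\operatorname{Out}(c,r)/n\le t+15\theta r+8\theta r\le24\theta r.$$
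Apply Lemma 3.2 with $\zeta=10d$. Except with probability $3e^{-10d}$, the new center $y$ satisfies
$$\|y-\mu\|\le96\theta r+2816\kappa r\le100\theta r.$$
Lemma 3.1(b) then gives $\operatorname{Out}(y,r/2)\le\theta n+(400\theta)^2n\le2\theta n$, so the pushed pair is good. Also, by Lemma 2.2, the test in any round has error at most $3040\kappa n<\theta n$, except with probability $2e^{-10d}$.

Call a round *faulty* if its test has error at least $\theta n$, or if a plausible pair with $r>t/\theta$ produces a pair that is not good. Given the past, a round is faulty with probability at most $5e^{-10d}\le e^{-8d}$. So the probability of at least $H/4$ faults is at most $2^He^{-2dH}\le e^{-\kappa\varepsilon n}$. Assume there are fewer.

*Progress.* We claim that some listed pair is plausible and has radius at most $t/\theta$. Suppose not. Among the non-root pairs on the stack, let $\Phi$ be the number of good ones minus the number of others. Each round changes $\Phi$ by $\pm1$.

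A round that is not faulty either pops a pair that is not good, or pushes from a plausible pair. In the second case $r>t/\theta$ by our supposition, so the new pair is good. Either way $\Phi$ increases. Thus $\Phi\ge H/2$ at the end.

However, the good non-root pairs on the stack have distinct radii $R/2^i>t/\theta$ with $i\ge1$. So $\Phi\le\log_2(2+\|\mu\|/t)$, which is less than $H/2$ by (1). This contradiction proves the claim.

Step 3 accepts that pair or an earlier one. This gives the first two conclusions, and (4) gives the third. The total failure probability is at most $5e^{-\kappa\varepsilon n}\le\beta/4$. ∎

### 3.3 Mean Estimation

We now choose the clipping radius. We scan downward and stop at the first radius that leaves a detectable number of outliers. What counts as detectable at radius $2^j$ depends on the price $\ell_j$.

We may assume $|\ell_{j+1}-\ell_j|\le1$. Otherwise, replace $\ell_j$ by $1+\inf_i(\ell_i+|i-j|)$. This raises no price by more than $1$. It preserves Kraft's inequality because $e^{-1}\sum_ie^{-|i|}<1$.

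Let $K\ge1000$ be a sufficiently large constant.

> **Algorithm 3: `Refine`$(D,c,\tilde s,\ell)$.**
> 1. Set $\tau_j=K(L_0+\ell_j)/\varepsilon$.
> 2. Run SVT with budget $\varepsilon/8$ on $\operatorname{Out}(c,2^j)-\tau_j$ for $j=J+n,\ J+n-1,\dots,\log_2\tilde s$.
> 3. Let $r=2^{j+1}$ for the accepted $j$, or $r=\tilde s$ if there is none.
> 4. Return `Recenter`$(D,c,r,\varepsilon/8)$.

`Refine` is $(\varepsilon/4)$-DP.

**Theorem 3.4.** *Let $a\le a'$ be integers with $\log_2\tilde s\le a\le J+n$, and let $\alpha=2^{a'}\eta$. Suppose that for all integers $j\in[a,a']$,*
$$\operatorname{Dev}(c,2^j)\le K\alpha/3,\qquad 2^j\operatorname{Out}(c,2^j)\le K\alpha n/3.\tag{5}$$
*With probability at least $1-\beta/4$, `Refine` returns $\tilde\mu$ with*
$$\|\tilde\mu-\mu\|=O\Big(\alpha+2^a\cdot\frac{L_0+\ell_a}{\varepsilon n}\Big).$$

*Proof.* Apply Lemma 2.2 with $\zeta=\log(16/\beta)\le2L_0$. With probability at least $1-\beta/8$, every query $j$ has error at most $\tau_j/2$.

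Write $r=2^h$. For $j\ge a'$, monotonicity and (5) give $\operatorname{Out}(c,2^j)\le K\eta n/3<\tau_j/2$. No such $j$ is accepted, so $h\le a'$.

Let $b=\operatorname{Dev}(c,r)+2r\operatorname{Out}(c,r)/n$. If $h\ge a$, then $b\le K\alpha$ by (5).

If $h<a$, then every $j\in[h,a)$ was rejected, so $\operatorname{Out}(c,2^j)\le3\tau_j/2$. Doubling the radius $2^j$ changes only the clipped summands of $\operatorname{Dev}$, each by at most $2^j$. Hence
$$\operatorname{Dev}(c,2^j)\le\operatorname{Dev}(c,2^{j+1})+2^j\operatorname{Out}(c,2^j)/n.$$
Summing over $j$ and using $\ell_j\le\ell_a+a-j$, we get
$$b\le\frac{K\alpha}3+\frac9{2n}\sum_{j<a}2^j\tau_j=O\Big(\alpha+2^a\cdot\frac{L_0+\ell_a}{\varepsilon n}\Big).$$

In both cases, Lemmas 3.1(c) and 3.2 with $\zeta=\log(24/\beta)$ give error $O(b+r\eta)$, except with probability $\beta/8$. Finally, $r\eta\le\alpha$. ∎

## 4 Statistical Mean Estimation

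From now on $D\sim\mathcal P^n$, and $\mu$ is the mean of $\mathcal P$.

### 4.1 General Algorithm and Error Analysis

> **Algorithm 4: `UniversalMean`$(D,\varepsilon,\beta)$.** Use exact probes.
> 1. $(c,\tilde s)=\texttt{Locate}(D)$.
> 2. Choose a price function $\ell$, which may depend on $\tilde s$.
> 3. Return $\texttt{Refine}(D,c,\tilde s,\ell)$.

Privacy follows by composition. For utility, we need (5) at many radii and at a center that depends on the data. Two applications of Lemma 2.3(b) cover all of them.

**Lemma 4.1.** *Fix $\xi,\Delta>0$. Let $b_0\ge\operatorname{bias}(\xi)$ for exact probes, and $b_0\ge T(\xi)$ for relaxed probes. Let $a,a'$ be the least integers with*
$$2^a\ge4\max\{\xi,\Delta\},\qquad2^{a'}\ge2^a+(b_0+\mathcal E)/\eta,$$
*and let $\alpha=2^{a'}\eta$. With probability at least $1-\beta/8$, we have $\operatorname{Dev}(c,2^j)=O(\alpha)$ for all $j\in[a,a']$ and all $c$ with $\|c-\mu\|\le\Delta$. For exact probes, we also have $2^j\operatorname{Out}(c,2^j)=O(\alpha n)$.*

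*Proof.* Note that $\alpha\ge b_0+\mathcal E$. Let $\xi'=2^{a'}$ and $f(z)=\min\{(|z|-\xi)_+,\,2\xi'\}$. For the vector $v$ of any probe,
$$|\mathsf E\operatorname{clip}_\xi\langle v,Y\rangle|\le b_0,\qquad\mathsf Ef(\langle v,Y\rangle)\le\min\{T(\xi),\,2\xi'p(\xi)\}\le2\alpha.$$
The last step holds because either $T(\xi)\le b_0$ or $p(\xi)\le\eta$.

Both $\operatorname{clip}_\xi$ and $f$ are $1$-Lipschitz and bounded by $2\xi'$. By Lemma 2.3(b), their deviations are $O(\mathcal E+\xi'\log(1/\beta)/n)=O(\alpha)$ with probability at least $1-\beta/8$. Then every probe satisfies
$$\Big|\frac1n\sum_i\operatorname{clip}_\xi\langle v,Y_i\rangle\Big|+\frac1n\sum_if(\langle v,Y_i\rangle)=O(\alpha).\tag{6}$$

Let $r=2^j$. The $i$th summand of $\operatorname{Dev}(c,r)$ is $\langle v,Y_i\rangle$ clipped to the interval of radius $r$ about $\langle v,c-\mu\rangle$. This interval contains $[-\xi,\xi]$ and lies in $[-2\xi',2\xi']$. So the summand is within $f(\langle v,Y_i\rangle)$ of $\operatorname{clip}_\xi\langle v,Y_i\rangle$, and (6) bounds $\operatorname{Dev}(c,r)$.

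If $|\langle v,X_i-c\rangle|>r$, then $|\langle v,Y_i\rangle|>3r/4$, so $f(\langle v,Y_i\rangle)\ge r/2$. Thus (6) also bounds $r\operatorname{Out}(c,r)/n$ for exact probes. ∎

**Theorem 4.2.** *Let $s$ be admissible, and fix $\xi\in[s,ns]$. With probability at least $1-\beta$, we have $\mathrm{IQR}/2\le\tilde s=O(s)$, and `UniversalMean` returns $\tilde\mu$ with*
$$\|\tilde\mu-\mu\|=O\Big(\mathcal E+\operatorname{bias}(\xi)+\xi\cdot\frac{d+\log(1/\beta)+\ell(\xi)}{\varepsilon n}\Big).$$

*Proof.* By Lemma 2.3(a) and (1), with probability at least $1-\beta/8$ every halfspace has empirical mass within $\theta/4$ of its true mass.

Let $t=2s/\theta$. Markov's inequality gives $p(t)\le\theta/2$, so $\operatorname{Out}(\mu,t)\le\theta n$. Since $t=\Theta(s)$, Theorem 3.3 applies when the constant in (1) is large enough. It gives $\tilde s\le\Delta$ and $\|c-\mu\|\le\Delta$, where $\Delta=2t/\theta=O(s)$.

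It also gives $\operatorname{Out}(c,\tilde s)\le6\theta n$. Hence $\Pr[|\langle v,X-c\rangle|>\tilde s]\le7\theta<1/4$ for every unit $v$. Both quartiles of $\langle v,X\rangle$ therefore lie within $\tilde s$ of $\langle v,c\rangle$, and $\mathrm{IQR}\le2\tilde s$.

Apply Lemma 4.1 with $b_0=\operatorname{bias}(\xi)$. Its constants do not depend on $K$, so (5) holds for $K$ large enough. We have
$$\tilde s\le2^a=\Theta(\xi),\qquad\ell_a\le\ell(\xi)+O(1),\qquad\alpha=O(\xi\eta+b_0+\mathcal E).$$
Also $a\le J+n$, because $2^a=O(ns)$ and (1) gives $s\le2^J$. Theorem 3.4 now gives the error bound. The failure probabilities add up to at most $3\beta/4$. ∎

### 4.2 Error Bounds for Specific Distribution Families

The default price function is small near the radii that common tail behaviors call for. Let
$$w_0=\sqrt{\log(1/\eta)},\qquad w_1=1,\qquad w_k=\eta^{-1/k}\ \text{ for integers }2\le k\le2+\log(1/\eta),$$
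and define
$$\ell_j=1+\min_{z\in\{1,\tilde s\}}\ \min_k\ \Big\lceil2\log(k+2)+2\log\big(2+\big|j-\lceil\log_2(zw_k)\rceil\big|\big)\Big\rceil.$$
Then $|\ell_{j+1}-\ell_j|\le1$, and
$$\sum_je^{-\ell_j}\le\frac2e\sum_{k\ge0}(k+2)^{-2}\sum_{i\in\mathbb Z}(2+|i|)^{-2}<1.$$

When $\mathrm{IQR}/2\le\tilde s=O(s)$, we have $\operatorname{ll}(x/\tilde s)=O(\operatorname{ll}(x/\mathrm{IQR}))$ for every $x\ge s$. Hence, for $\xi\ge s$ and each index $k$ above,
$$\ell(\xi)=O(\Lambda(\xi))\qquad\text{and}\qquad\ell(\xi)=O\Big(\Lambda(s)+\log(k+2)+\operatorname{ll}\Big(\frac\xi{sw_k}\Big)\Big).\tag{7}$$
All remaining upper bounds use this price function. Each holds with probability at least $1-\beta$.

**Heavy-tailed distributions.**

**Theorem 4.3.** *Let $k\ge2$ be real and let $\sigma_k$ be admissible. Put $L=L_0+\Lambda(\sigma_k)+\operatorname{ll}(\eta)$. Then*
$$\|\tilde\mu-\mu\|=O\Big(\mathcal E+\sigma_k\Big(\frac L{\varepsilon n}\Big)^{1-1/k}\Big).$$
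*If $k$ is an integer, $\operatorname{ll}(\eta)$ may be replaced by $\log k$.*

*Proof.* By (1), $L\le\varepsilon n$. Take $s=\sigma_k$ and $\xi=s(\varepsilon n/L)^{1/k}\in[s,s/\eta]$. Using $w_1$ in (7) gives $\ell(\xi)=O(L)$. Both $T(\xi)$ and $\xi L/(\varepsilon n)$ are at most $\sigma_k(L/(\varepsilon n))^{1-1/k}$. Apply Theorem 4.2.

For integer $k$, there is nothing more to prove unless $\log k<\operatorname{ll}(\eta)$. In that case $w_k$ is defined. Repeat the argument with the smaller $L$. Now $\xi/(sw_k)=(L_0/L)^{1/k}$, so using $w_k$ in (7) again gives $\ell(\xi)=O(L)$. ∎

**Gaussian distributions.**

**Theorem 4.4.** *If $\mathcal P$ is Gaussian and $\sigma$ is admissible, then $\|\tilde\mu-\mu\|=O(\mathcal E+\sigma\eta\sqrt{\log(1/\eta)})$.*

*Proof.* Here $\mathrm{IQR}=\Theta(\sigma)$, so $\Lambda(\sigma)=O(1)$. Take $s=\sigma$ and $\xi=2\sigma w_0$. Then $\ell(\xi)=O(1)$ by (7), and $T(\xi)\le\int_\xi^\infty2e^{-z^2/(2\sigma^2)}dz\le\sigma\eta^2$. Apply Theorem 4.2. ∎

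**Arbitrary distributions.**

**Theorem 4.5.** *If $\sigma_1$ is admissible, then $\|\tilde\mu-\mu\|=O(\mathcal E+\rho(q))$, where $q=(L_0+\Lambda(\sigma_1)+\operatorname{ll}(\eta))/(\varepsilon n)$.*

*Proof.* We have $\eta\le q\le1$. Since $T(0)=\sigma_1\le T(x)+x$ for all $x\ge0$, it follows that $q\sigma_1\le\rho(q)\le\sigma_1$. Take $s=\sigma_1$ and $\xi=\rho(q)/q\in[s,s/\eta]$. This $\xi$ is at least any minimizer in the definition of $\rho(q)$, so $T(\xi)\le\rho(q)$. By (7), $L_0+\ell(\xi)=O(q\varepsilon n)$. Apply Theorem 4.2. ∎

### 4.3 Recovering the Bound of Dong and Yi

Let $d=1$ and let $\mathcal P$ be continuous. As in [DY23], treat $m=\varepsilon n$ as an integer, and in this subsection read $\log x$ as $1$ for $x\le e$. Let $\gamma$ be the $(1-\beta/9)$-quantile of the range of $m$ samples. Their main theorem [DY23, Theorem 4.5] assumes
$$m\ge C'\Big(\log\log\frac1\varphi+\log\log\mathrm{IQR}+\log\frac1\beta+\log\frac{|\mu|+\sigma+\gamma}\varphi\Big)\tag{8}$$
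for a large constant $C'$. It gives the error bound
$$O\Big(\mathcal E+\min_{\xi\ge10\gamma+2\sigma}\Big(B(\xi)+\frac\xi m\log\Big(\frac1\beta\log\frac\gamma\varphi\Big)\Big)\Big).\tag{9}$$

**Theorem 4.6.** *Under (8), `UniversalMean` also has error (9).*

*Proof.* Let $z$ be a median and let $q=\Pr[|X-z|>\gamma]$. The range exceeds $\gamma$ if one of the first $m-1$ samples is farther than $\gamma$ from $z$ and the last sample is on the other side of $z$. So $\frac12(1-(1-q)^{m-1})\le\beta/9$, which forces $q\le1/m$. In particular, $\varphi\le\mathrm{IQR}\le2\gamma$.

Since $|\mu-z|\le\sigma$, Cauchy–Schwarz gives $\mathsf E|X-z|\le\gamma+\sigma\sqrt{2/m}$. Put $s=2\gamma+3\sigma/\sqrt m$. Then $s\ge2\mathsf E|X-z|\ge\sigma_1$. Also $s\ge\gamma+|\mu-z|$, so $p(s)\le1/m\le\eta$.

We have $\varphi\le s\le2(\gamma+\sigma)$ and $\operatorname{ll}(s)\le\operatorname{ll}(\varphi)+\operatorname{ll}(s/\varphi)$. Hence (8) makes $s$ admissible. Theorem 4.2 at radius $s$, together with (7), gives error
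$$O\Big(\mathcal E+B(s)+\frac sm\Big(\log\frac1\beta+\operatorname{ll}(s/\varphi)\Big)\Big).$$

Now let $\xi\ge10\gamma+2\sigma\ge s$. Then $B(s)\le B(\xi)+\xi p(s)\le B(\xi)+\xi/m$. If $\sigma/\sqrt m\le\gamma$, then $s\le5\gamma$, so $\operatorname{ll}(s/\varphi)=O(\log\log(\gamma/\varphi))$. Otherwise $s\le5\sigma/\sqrt m$, and (8) gives $\operatorname{ll}(s/\varphi)=O(\log m)$, so $s\operatorname{ll}(s/\varphi)=O(\sigma)=O(\xi)$. Both cases yield (9). ∎

## 5 Polynomial-Time Mean Estimation

### 5.1 General Algorithm and Error Analysis

We switch to relaxed probes and add one correction step. The quadratic term in $\psi_u$ biases the score. For a spherical Gaussian this bias is almost constant in $y$, so it barely affects the sampling law. The correction uses this fact. It is confined to a small ball, so that it cannot spoil the guarantee for other distributions.

Let $K'$ be a sufficiently large constant.

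> **Algorithm 5: `EfficientMean`$(D,\varepsilon,\beta)$.** Use relaxed probes.
> 1. Run the three steps of Algorithm 4 with the default price function, obtaining $\tilde s$ and an estimate $\tilde\mu_0$.
> 2. Let $y=\texttt{Recenter}\big(D,\ \tilde\mu_0,\ K'\tilde s\sqrt{\log(1/\eta)},\ \varepsilon/8\big)$.
> 3. Return the projection of $y$ onto the ball of radius $K'\tilde s\sqrt\eta$ about $\tilde\mu_0$.

The total privacy budget is $7\varepsilon/8$.

**Lemma 5.1.** *For relaxed probes, fixed $t>0$ and $\zeta\ge1$, we have $\operatorname{Out}(\mu,t)=O(n\sigma^2/t^2+d+\zeta)$ with probability at least $1-e^{-\zeta}$.*

*Proof.* Let $f(z)=\min\{1,z^2/t^2\}$. Take a probe with $V\ne0$, and let $G\sim\mathcal N(0,V)$. Then $|\langle G,x\rangle|\ge|x|_u$ with probability at least $1/4$. So
$$f(|x|_u)\le4\,\mathsf E_Gf(\langle G,x\rangle)\le4\,\mathsf E_G\big[(1+\|G\|^2)\,f(\langle G/\|G\|,x\rangle)\big].$$
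Since $\mathsf E\|G\|^2\le1$, we get $\operatorname{Out}(\mu,t)\le8\sup_{\|w\|=1}\sum_if(\langle w,Y_i\rangle)$.

The function $f$ is $(2/t)$-Lipschitz and bounded by $1$. By Lemma 2.3(b), the supremum is at most $n\sigma^2/t^2+O\big((\sigma/t)\sqrt{n(d+\zeta)}+\zeta\big)$. The AM–GM inequality finishes the proof. ∎

**Theorem 5.2.** *If $\sigma$ is admissible, then with probability at least $1-\beta$, `EfficientMean` has error*
$$O\Big(\sigma\sqrt{\frac{d+\log(1/\beta)+\Lambda(\sigma)}{\varepsilon n}}\Big).$$
*If moreover $\mathcal P=\mathcal N(\mu,\sigma^2I)$, the error is $O(\mathcal E+\sigma\eta\sqrt{\log(1/\eta)})$.*

*Proof. General distributions.* Let $s=\sigma$, $L=L_0+\Lambda(\sigma)$ and $\xi=\sigma\sqrt{\varepsilon n/L}$. Lemma 5.1 with $\zeta=\log(32/\beta)$, together with (1), gives $\operatorname{Out}(\mu,t)\le\theta n$ when $t$ is a large constant multiple of $\sigma$. As in the proof of Theorem 4.2, we obtain $\mathrm{IQR}/2\le\tilde s\le\Delta$ and $\|c-\mu\|\le\Delta$, where $\Delta=2t/\theta=O(\sigma)$.

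Lemma 4.1 with $b_0=\sigma^2/\xi$ gives the first half of (5). For the second half, apply Lemma 5.1 at each radius $2^{j-1}$, $a\le j\le a'$, with $\zeta=\log(32/\beta)+a'-j$. Together with Lemma 3.1(b), this gives
$$\frac{2^j}n\operatorname{Out}(c,2^j)=O\Big(\frac{\sigma^2}{2^j}+\frac{2^j(L_0+a'-j)}n\Big)=O(b_0+2^{a'}\eta)=O(\alpha).$$
All uses of Lemma 5.1 together fail with probability at most $\beta/8$.

Using $w_2$ in (7) gives $\ell(\xi)=O(L)$. Theorem 3.4 and $\mathcal E\le\sigma\sqrt\eta$ now give $\|\tilde\mu_0-\mu\|=O(\sigma\sqrt{L/(\varepsilon n)})$. The failure probability so far is at most $7\beta/8$. Steps 2 and 3 move the estimate by $O(\sigma\sqrt\eta)$, which proves the first claim.

*Spherical Gaussians.* Now $\tilde s=\Theta(\sigma)$ and $\delta:=\|\tilde\mu_0-\mu\|=O(\sigma\sqrt\eta)$, with constants independent of $K'$. For large $K'$, the ball in step 3 contains $\mu$. It therefore suffices to bound $\|y-\mu\|$.

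With probability at least $1-\beta/16$, the following hold, the last for all nonempty $U\subseteq\{1,\dots,n\}$:
$$\Big\|\frac1n\sum_iY_i\Big\|=O(\mathcal E),\qquad\Big\|\frac1n\sum_iY_iY_i^\top-\sigma^2I\Big\|=O(\sigma\mathcal E),\tag{10}$$
$$\Big\|\sum_{i\in U}Y_iY_i^\top\Big\|=O\Big(\sigma^2\Big(L_0+|U|\log\frac{en}{|U|}\Big)\Big)=O\Big(\sigma^2\Big(\eta n+|U|\log\frac1\eta\Big)\Big).\tag{11}$$
These follow from Lemma 2.4, with a union bound over $U$. The last step uses $L_0\le\eta n$ and $\log(ex)\le x$ at $x=\eta n/|U|$.

Let $r$ be the radius in step 2, and let $x_i=X_i-\tilde\mu_0$. For any probe,
$$r\psi_u(x_i/r)=\langle v,x_i\rangle-|x_i|_u^2/r+e_i,\qquad e_i=\big(|x_i|_u^2/r-\langle v,x_i\rangle-r\big)_+ .$$
We have $|\langle v,x_i\rangle|\le(|x_i|_u^2/r+r)/2$, $\ |x_i|_u^2\le2|Y_i|_u^2+2\delta^2$, and $12\delta^2\le r^2$. Hence
$$0\le e_i\le\frac3r\big(|Y_i|_u^2-r^2/12\big)_+ .$$
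Apply (11) to the set $U$ of indices where the right side is positive. Since $\operatorname{tr}V\le1$, it bounds $\sum_{i\in U}|Y_i|_u^2$. For large $K'$, the quantity $|U|r^2/12$ exceeds the term proportional to $|U|$. So $\frac1n\sum_ie_i=O(\sigma^2\eta/r)=O(\sigma\eta)$.

By (10),
$$\frac1n\sum_i\langle v,x_i\rangle=\langle v,\mu-\tilde\mu_0\rangle\pm O(\mathcal E),\qquad\frac1n\sum_i|x_i|_u^2=\sigma^2\operatorname{tr}V\pm O(\sigma\mathcal E+\sigma^2\eta).$$
Therefore, uniformly in $z\in\mathbb R^d$, the score $S_{\tilde\mu_0,r}(z)$ is within $O(\mathcal E+\sigma\eta)$ of
$$\sup_u\big(\langle v,z-\mu\rangle+\sigma^2\operatorname{tr}V/r\big)=\|z-\mu\|+\sigma^2/r.$$
Lemma 3.2 with $S_0=\sigma^2/r$ and $\zeta=\log(48/\beta)$ gives $\|y-\mu\|=O(\mathcal E+r\eta)$, except with probability $\beta/16$. ∎

### 5.2 Running Time

**Theorem 5.3.** *`EfficientMean` can be implemented in $\operatorname{poly}(n,d)$ time. For $d=1$, `UniversalMean` with the default price function takes $O(n\log^2n)$ time.*

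*Proof. Evaluation.* The relaxed probes form a convex set. It lies in a ball of radius $2$ and contains the ball of radius $1/(4d)$ about $(0,I/(2d))$. The objectives defining $\operatorname{Out}(c,r)$ and $S_{c,r}(y)$ are concave in $(v,V)$. Their magnitudes are at most $n$ and $\|y-c\|+r$, respectively. The ellipsoid method maximizes each to within $\delta$ times this bound in $\operatorname{poly}(n,d,\log(1/\delta))$ operations [Bub15, Section 2.2].

*Sampling.* Substitute $y=c+\lambda z$ in `Recenter`. Then $S_{c,r}/\lambda$ is convex and $1$-Lipschitz in $z$, on a ball of radius $O(n+d)$. Apply Lemma 2.1 with $\delta=\varepsilon'/12$. Every budget we use has $1/\varepsilon'=O(n)$.

*Long scans.* Two of the SVT calls range over exponentially many $j$. In both, $\operatorname{Out}(c,2^j)$ is monotone in $j$ with values in $[0,n]$. Evaluate it to within $1/8$. Recursively bisect every interval of at least three indices whose computed endpoint values differ by more than $1/2$. The true value drops by more than $1/4$ across such an interval. So at most $4n$ intervals are split at each of the $O(n)$ levels. This yields an approximation with error at most $1$ that is constant on each of $O(n^2)$ blocks.

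The default prices change at only $O(n\log n)$ explicit indices. So each scan consists of polynomially many blocks of identical queries. Given $\nu$, the position of the first acceptance in a block is geometric, and can be drawn in $O(1)$ operations.

*One dimension.* For exact probes, $S_{c,r}(y)$ is the distance from $y$ to the clipped mean. So `Recenter` draws a truncated Laplace variable. After sorting and computing prefix sums, each count or clipped mean costs $O(\log n)$. The count $\operatorname{Out}(c,2^j)$ changes only at the indices $\lceil\log_2|X_i-c|\rceil$. Thus a scan has $O(n\log n)$ blocks, each handled in $O(\log n)$ time. ∎

## 6 Lower Bounds

All the lower bounds rest on one lemma. Throughout this section, $\mathcal M$ is any $\varepsilon$-DP mechanism.

**Lemma 6.1.** *Let $\mathcal P_1=(1-q)\mathcal P_0+q\mathcal G$ for some distribution $\mathcal G$. If $\mathcal M$ lands in $E$ with probability at least $2/3$ under $\mathcal P_1^n$, then it does so with probability at least $\frac23e^{-3\varepsilon nq/2}$ under $\mathcal P_0^n$.*

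*Proof.* Couple the samples $D_0,D_1$ so that their Hamming distance $h$ has $\mathsf Eh\le nq$. Let $\pi(D)=\Pr[\mathcal M(D)\in E]$ and $\bar\pi=\mathsf E\pi(D_1)\ge2/3$. Apply group privacy, and then Jensen's inequality with weights $\pi(D_1)/\bar\pi$:
$$\mathsf E\pi(D_0)\ge\mathsf E[\pi(D_1)e^{-\varepsilon h}]\ge\bar\pi e^{-\varepsilon nq/\bar\pi}.\qquad∎$$

### 6.1 Known Tails

**Theorem 6.2.** *For every $\mathcal P$ with $\sigma_1>0$, there is a distribution $\mathcal Q$ on which $\mathcal M$ has error $\Omega(\rho_{\mathcal P}(\eta))$ with probability greater than $\beta$. It satisfies $T_{\mathcal Q}\le T_{\mathcal P}$, $\ \sigma_k(\mathcal Q)\le\sigma_k(\mathcal P)$ for all $k\ge1$, and $\|\mu_{\mathcal Q}\|\le\sigma_1(\mathcal P)$.*

*Proof.* Let $q=\eta/3$. For unit $v$, consider the event of probability $q$ on which $|\langle v,Y\rangle|$ is largest, with ties broken at random. Let $W_v=|\langle v,Y\rangle|$ on this event and $W_v=0$ off it. Put $w=\sup_v\mathsf EW_v$. Off the event, $|\langle v,Y\rangle|\le w/q$. Hence $T(w/q)\le w$ and $\rho(\eta)\le4w$.

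Fix $W=W_v$ with $\mathsf EW\ge w/2$. For $\|z\|\le1$, let $\mathcal Q_z$ be the law of $Wz/2$. Its mean has norm at most $\mathsf EW\le\sigma_1(\mathcal P)$. Every convex nondecreasing $F$ satisfies
$$\mathsf EF\big(|W-\mathsf EW|/2\big)\le\mathsf EF\big((W+\mathsf EW)/2\big)\le\mathsf EF(W)\le\mathsf EF(|\langle v,Y\rangle|).$$
So $\mathcal Q_z$ has the stated tails and moments.

Let $z$ range over a maximal $(1/4)$-separated subset of the unit ball containing $0$. It has at least $4^d$ points, and the corresponding means are $(w/16)$-separated. Suppose $\mathcal M$ had error below $w/32$ with probability at least $1-\beta$ on each $\mathcal Q_z$. Lemma 6.1 with $\mathcal P_0=\mathcal Q_0$ would give
$$\beta\ge(4^d-1)\cdot\tfrac23e^{-L_0/2}\ge2^de^{-d/2}\sqrt\beta>\beta,$$
a contradiction. ∎

For example, let $\mathcal P$ have mass $\eta/2$ at each of $\pm\eta^{-1/k}e_1$ and the rest at $0$. Then $\sigma_k=1$ and $\rho(\eta)=\eta^{1-1/k}$. This recovers the moment lower bound of [BD14, KSU20].

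### 6.2 Unknown Scale

The hypothesis below is the guarantee of Theorem 4.2 at $s=\xi=2^j$, required only of bounded distributions.

**Theorem 6.3.** *Let $A\ge1$ and $\mathcal J\subseteq\mathbb Z$, and let $L_0\le L_j\le\varepsilon n/(64A^2)$ for $j\in\mathcal J$. Suppose that for each $j\in\mathcal J$, and each $\mathcal P$ with $\|\mu\|\le2^j$ and $\|X-\mu\|\le2^j$ almost surely, $\mathcal M$ has error at most $A\big(\mathcal E+2^jL_j/(\varepsilon n)\big)$ with probability at least $2/3$. Then*
$$\sum_{j\in\mathcal J}e^{-97A^2L_j}\le1.$$

*Proof.* Let $q_j=64A^2L_j/(\varepsilon n)$. Consider the distribution with mass $q_j$ at $2^je_1$ and the rest at $0$. Its mean is $m_je_1$, where $m_j=2^jq_j$. Its sampling error is at most $2^j\sqrt{q_jL_0/n}\le m_j/(8A)$. So with probability at least $2/3$, the output lies in
$$E_j=\{y:\ 3m_j/4\le y_1\le5m_j/4\}.$$
By Lemma 6.1, on the all-zero dataset $E_j$ has probability at least $\frac23e^{-96A^2L_j}$.

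The sets $E_j$ may overlap, so we weight them. Fix $y\in\bigcup_jE_j$. Since $L_j\ge2$, there is a largest $j'$ with $y\in E_{j'}$. If also $y\in E_j$, then $2^jL_j\ge\frac35\,2^{j'}L_{j'}$, so $1/L_j\le\frac56\,2^{j-j'}$. Therefore $\sum_j\mathbb I(y\in E_j)/L_j\le5/3$ for every $y$.

Taking expectations on the all-zero dataset gives $\sum_je^{-96A^2L_j}/L_j\le5/2$. The claim follows because $e^{-A^2L_j}\le1/(eL_j)$. ∎

The extra terms of Theorem 4.3 are needed even without sharp peaks. Call a distribution on $\mathbb R$ *regular* if it has density at most $1/2$, $\mathrm{IQR}\le2$, and $|\mu|\le\sigma$.

**Theorem 6.4.** *In each case below, the stated error occurs with probability greater than $1/3$.*

*(a) Let $k\ge2$, and let $m\ge3$ be an integer with $\log m\le\varepsilon n/2$. On some regular distribution with $1/2\le\sigma_k\le2^{m+1}$, and hence $\Lambda(\sigma_k)=O(\log m)$, the error of $\mathcal M$ is $\Omega\big(\sigma_k(\frac{\log m}{\varepsilon n})^{1-1/k}\big)$.*

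*(b) Let $\varepsilon n$ be sufficiently large. For some real $k\in[2,3]$ and some regular distribution with $1/2\le\sigma_k\le3$, the error of $\mathcal M$ is $\Omega\big((\frac{\log\log(\varepsilon n)}{\varepsilon n})^{1-1/k}\big)$.*

*Proof.* Let $q=\log m/(3\varepsilon n)\le1/6$. For $M\ge1$, let $\mathcal P_M$ be the law of $U+MZ$, where $U$ is uniform on $[-1,1]$ and $Z\sim\mathrm{Bernoulli}(q)$ is independent. This law is regular, has mean $qM$, and satisfies $1/2\le\sigma_k\le1+2Mq^{1/k}$.

Fix $M_0\ge1$ and consider $M=2^iM_0$ for $0\le i<m$. The intervals $[3qM/4,\,5qM/4]$ are disjoint. Suppose $\mathcal M$ had error at most $qM/4$ with probability at least $2/3$ on each $\mathcal P_M$. Lemma 6.1, with $\mathcal P_0$ the law of $U$, would give $1\ge\frac23\sqrt m>1$. So $\mathcal M$ fails for some $M$.

For (a), take $M_0=q^{-1/k}$. Then $\sigma_k\le3\cdot2^i$ and $qM\ge\sigma_kq^{1-1/k}/3$.

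For (b), take $m=\lfloor\log(\varepsilon n)/10\rfloor$ and $M_0=q^{-1/3}$. Then $2^m\le q^{-1/6}$, so each $M$ equals $q^{-1/k}$ for some $k\in[2,3]$. For that $k$, we have $\sigma_k\le3$ and $qM=q^{1-1/k}$. ∎

### 6.3 Sample Size

**Theorem 6.5.** *Let $R\ge24$ and let $m\ge1$ be an integer. Suppose $\mathcal M$ has error at most $\sigma$, with probability at least $1-\beta$, on every $\mathcal N(\mu,\sigma^2I)$ with $\|\mu\|\le R\sigma$ and $1\le\sigma\le4^m$. Then*
$$\varepsilon n=\Omega\big(d\log R+\log m+\log(1/\beta)\big).$$

*Proof.* For each $\sigma\in\{4,4^2,\dots,4^m\}$, the shell $R\sigma/2\le\|\mu\|\le R\sigma$ contains a ball of radius $R\sigma/4$. So it contains at least $(R/12)^d$ means that are $3\sigma$-separated. The balls of radius $\sigma$ about these means are disjoint, also across different $\sigma$. There are $N\ge m(R/12)^d\ge2$ of them in total. Lemma 6.1 with $q=1$ gives $\beta\ge(N-1)\cdot\frac23e^{-3\varepsilon n/2}$. Hence $\frac32\varepsilon n\ge\log(N/(3\beta))$. ∎

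## References

[ADH+24] H. Asi, J. Duchi, S. Haque, Z. Li, F. Ruan. Universally instance-optimal mechanisms for private statistical estimation. COLT 2024.

[AK91] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC 1991.

[BBM99] A. Barron, L. Birgé, P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 1999.

[BD14] R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.

[BDKU20] S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS 2020.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.

[Bub15] S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.

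[CG17] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.

[DKSS23] T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML 2023.

[DL22] J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.

[DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[DY23] W. Dong, K. Yi. Universal private estimators. PODS 2023. Theorem numbers refer to arXiv:2111.02598.

[FRPU94] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

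[HKM22] S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.

[HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.

[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[KSU20] G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. COLT 2020.

[KV18] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.

[Lep90] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[LL25] A. Lowy, D. Liu. Differentially private bilevel optimization: efficient algorithms with near-optimal rates. NeurIPS 2025. arXiv:2506.12994.

[LM21] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.

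[Low26] A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[RJC22] K. Ramsay, A. Jagannath, S. Chenouri. Differentially private multivariate medians. arXiv:2210.06459.

[RS16] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.

[SAR26] G. Sopa, M. Avella Medina, C. Rush. Differentially private inference for longitudinal linear regression. arXiv:2601.10626.
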